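# Error-Tolerant Learning of a Hidden Hypergraph by Universal Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Abasi (MFCS 2018) proved that a hypergraph with $n$ vertices and at most $s$ edges, each of size at most $r$ and none containing another, can be learned from non-adaptive edge-detecting queries even when a fraction of the answers is wrong. Here $r<s$ and $r+s\le n$. We give a short, self-contained proof of this theorem. It uses no cover-free families and no perfect hashing, and its correctness rests on one union bound for universal hash families, applied at two levels. The algorithm is deterministic and runs in time $(n\log n)\cdot poly(s^r)$. It tolerates the error fraction $\Omega\big(1/(r^{r+1}\binom{r+s-1}{r})\big)$ of the original theorem, and it asks $O(r^3(es)^{r+3}\log n)$ queries in place of $O(r^{11}(4s)^{r+7}\log n)$.

**2012 ACM Subject Classification** Theory of computation → Boolean function learning

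**Keywords and phrases** Hidden Hypergraph, Monotone DNF, Noisy Membership Queries, Universal Hashing

## 1 Introduction

In group testing, a few of $n$ items are defective, and a test reveals whether a chosen set contains one of them. In Torney's complex model [12], the defective objects are at most $s$ sets of at most $r$ items each, none containing another. A test reveals whether the chosen set contains a whole defective set. The defective sets can be read as the edges of a hidden hypergraph, or as the terms of a monotone DNF formula (an *$s$-term $r$-MDNF*). We use the language of formulas, in which tests are membership queries. An algorithm is *non-adaptive* if it fixes all its queries in advance.

The classical non-adaptive method asks the queries of a cover-free family and then examines every set of at most $r$ variables [8, 9]. Abasi, Bshouty and Mazzawi [2] avoided this exhaustive search when all answers are correct. Abasi [1] extended their approach to a teacher who lies on an $\alpha$-fraction of the queries. Write $DNS(s,r)=1/\binom{r+s}{r}$. The main result of that paper [1, Theorem 24] says that for $r<s$ and $r+s\le n$, the class of $s$-term $r$-MDNF can be learned properly, deterministically and non-adaptively with

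$$O\big(r^{11}(4s)^{r+7}\log n\big)\text{ queries},\qquad \alpha=\Omega\left(\frac{DNS(1,r)\,DNS(s-1,r)}{r^r}\right),$$

in time $(n\log n)\cdot poly(s^r)$. Bui et al. [6] later gave error-tolerant schemes that decode faster for large $n$, but their number of tests grows faster than $\log n$. We know of no other proof of Abasi's theorem.

We prove the theorem with $O(r^3(es)^{r+3}\log n)$ queries and with the absolute constant $1/55$ in the bound on $\alpha$ (Theorem 7). The only result we use without proof is Bertrand's postulate.

Section 2 fixes the model and proves the union bound. Section 3 constructs two hash families. Section 4 presents the algorithm and proves the theorem.

### 1.1 Relation to earlier proofs

The proof in [1] has three stages.

1. Dense cover-free families are built from a general theorem that derandomizes the Chernoff bound.
2. Two such families are combined by bitwise AND into a learner that isolates terms and filters out spurious ones. Its query count is quadratic in $\log n$.
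3. A reduction based on dense perfect hash families removes one factor of $\log n$. It determines the number of relevant variables, selects the hash functions that are injective on them, and inverts those functions.

We replace the first two stages by the maps $((ax+b)\bmod p)\bmod q$ and one threshold test. We replace the third by plain majority votes, which need no injectivity. A single lemma justifies both replacements, and all $r<s$ are treated at once.

The ingredients have earlier sources. Testing unions of a few classes of a hash function goes back to Kautz and Singleton [10] for $r=1$, and appears in D'yachkov et al. [8] for general $r$. Bshouty [4] uses it with slightly more than $rs$ classes and points out that dense versions follow. Lemma 2(a) is the argument behind these constructions.

The idea of learning hashed copies of the target and reading off its relevant variables comes from [2] and [1]. Bshouty and Costa [5] use a randomized reduction of this kind for juntas. Lemma 3 is due to Carter and Wegman [7]. Lemma 4 is a weak form of the code construction of Porat and Rothschild [11], proved by their entry-by-entry method with standard exponential weights in place of binomial tails. Our contribution is to show that these pairwise collision bounds alone give the whole theorem.

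### 1.2 Overview of the algorithm

Hashing merges the variables into classes and turns the target into a formula on fewer variables. If any two variables collide with probability at most $\epsilon$, the hashed formula answers each of the following questions correctly with probability at least $1-rs\epsilon$:

- Is a given variable relevant?
- Does a given set of at most $r$ variables contain a term?

With $p=\Theta(rs)$ classes we can therefore find the relevant variables by majority vote. There are at most $rs$ of them, so we can then afford to vote on all their subsets of size at most $r$.

It remains to learn the hashed formulas. Querying all unions of at most $r$ of the $p$ classes would miss the required bounds by a factor exponential in $r$. But the error on the second question is one-sided, so for that question $rs\epsilon<1$ is enough. We therefore hash once more, into only $(r+1)s$ classes, and query all unions of at most $r$ of those.

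## 2 Definitions and Preliminary Results

### 2.1 Monotone Boolean Functions

Let $[n]=\{1,\dots,n\}$. We identify an assignment with the set of variables it sets to 1, and call a set *small* if it has at most $r$ elements.

A function $f:2^X\to\{0,1\}$ is an *$s$-term $r$-MDNF* if there is a list of at most $s$ small sets such that $f(T)=1$ exactly when $T$ contains one of them. The *terms* of $f$ are the inclusion-minimal sets on which $f$ is 1. They all belong to the list, and they determine $f$. Their union $Rel(f)$ is the set of *relevant* variables, so $|Rel(f)|\le rs$.

For a map $g:X\to Y$, define the *projection* $f_g:2^Y\to\{0,1\}$ by

$$f_g(S)=f\big(g^{-1}(S)\big).$$

Then $f_g(S)=1$ exactly when $g(M)\subseteq S$ for some term $M$ of $f$. Hence $f_g$ is again an $s$-term $r$-MDNF, and $Rel(f_g)\subseteq g(Rel(f))$.

### 2.2 Learning from Noisy Membership Queries

A membership query [3] asks for the value of the target $f$ on a set. A non-adaptive learner submits a list of $Q$ queries, and an adversary flips at most $\alpha Q$ of the answers. As in [1], queries are counted with multiplicity. The learner is *proper* and *$\alpha$-error tolerant* if it always outputs the terms of $f$. Time is measured on a RAM with unit-cost operations on $O(\log n)$-bit integers.

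### 2.3 Universal Hash Families

▶ **Definition 1.** A list $G$ of maps $X\to Y$ is *$\epsilon$-universal* if $\Pr_{g\in G}[g(i)=g(j)]\le\epsilon$ for all distinct $i,j\in X$, where $g$ is chosen uniformly from the list.

▶ **Lemma 2.** *Let $f$ be an $s$-term $r$-MDNF on $X$, and let $g$ be chosen uniformly from an $\epsilon$-universal family on $X$.*

*(a) Let $T\subseteq X$ be small. If $f(T)=1$, then $f_g(g(T))=1$ always. If $f(T)=0$, then $f_g(g(T))=0$ with probability at least $1-rs\epsilon$.*

*(b) For each $i\in X$, the equivalence $i\in Rel(f)\iff g(i)\in Rel(f_g)$ holds with probability at least $1-rs\epsilon$.*

**Proof.** (a) If $T$ contains a term $M$, then $g(T)\supseteq g(M)$. Otherwise, pick from each term a variable outside $T$. If $f_g(g(T))=1$, then one of the picked variables collides with an element of $T$. There are at most $rs$ such pairs.

(b) If $i\notin Rel(f)$ but $g(i)\in Rel(f_g)$, then $i$ collides with one of the at most $rs$ elements of $Rel(f)$. This has probability at most $rs\epsilon$.

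If $i$ lies in a term $M$, then $f(M\setminus\{i\})=0$. By (a), with probability at least $1-rs\epsilon$, the set $g(M)$ contains a term of $f_g$ while $g(M\setminus\{i\})$ does not. That term contains $g(i)$. ◀

## 3 Explicit Universal Hash Family Constructions

In this section $p$ is a prime and $\mathbb F_p=\{0,\dots,p-1\}$.

### 3.1 First Construction

▶ **Lemma 3** ([7])**.** *For every $q\ge1$, the $p(p-1)$ maps $x\mapsto((ax+b)\bmod p)\bmod q$, with $a,b\in\mathbb F_p$ and $a\ne0$, form a $(1/q)$-universal family from $\mathbb F_p$ to $\mathbb Z_q$.*

**Proof.** For $x\ne y$, the pair $(ax+b,ay+b)$ is uniform over the ordered pairs of distinct elements of $\mathbb F_p$. Given its first entry, at most $(p-1)/q$ of the other $p-1$ elements are congruent to it modulo $q$. ◀

### 3.2 Second Construction

▶ **Lemma 4** (cf. [11])**.** *For $n\ge2$, a $(3/p)$-universal family of $O(p\log(pn))$ maps $[n]\to\mathbb F_p$ can be tabulated deterministically in time $O(p^3n\log(pn))$.*

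**Proof.** Let $k=\lceil\log_p n\rceil$ and $L=\lceil k\log_2p\rceil$, and regard $[n]$ as a subset of $\mathbb F_p^k$. Give every nonzero $z\in\mathbb F_p^k$ weight 1. Repeat the following $pL$ times: choose a linear form $g(z)=u_1z_1+\dots+u_kz_k$ whose zeros carry at most a $1/p$ fraction of the total weight, add it to the family, and double the weights of its zeros.

To find such a form, fix $u_1,\dots,u_k$ in order. At step $j$, consider the vectors whose last nonzero coordinate is the $j$th. Each of them is a zero of $g$ for exactly one value of $u_j$. So some value of $u_j$ makes at most a $1/p$ fraction of them, by weight, into zeros. Choose that value.

The final total weight is at most $2^L(1+1/p)^{pL}<8^L$, so each weight was doubled fewer than $3L$ times. Taking $z=x-y$ shows that distinct $x,y$ collide under fewer than $3L$ of the $pL$ forms.

If we keep a table of the partial sums $u_1z_1+\dots+u_{j-1}z_{j-1}$, trying all values of $u_j$ takes $O(p^{j+1})$ operations. One form therefore costs $O(p^{k+1})=O(p^2n)$ operations on $O(\log(pn))$-bit integers. ◀

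## 4 Efficient α-Error Tolerant Algorithm

Let $1\le r<s$ and $r+s\le n$. By Bertrand's postulate there is a prime $p$ with $12rs\le p\le24rs$, which we find by trial division. Set

$$q=(r+1)s,\qquad N=\sum_{j=0}^r\binom qj,\qquad \alpha=\frac1{10(r+1)N}.$$

Let $G$ be the family of maps $[n]\to\mathbb F_p$ from Lemma 4, and let $H$ be the family of maps $\mathbb F_p\to\mathbb Z_q$ from Lemma 3. Put $\tau=|H|/(2(r+1))$. The algorithm is shown in Figure 1.

> **Learn**
>
> 1. For all $g\in G$, $h\in H$ and small $C\subseteq\mathbb Z_q$, query the set $g^{-1}(h^{-1}(C))$. Call the answer $A(g,h,C)$.
> 2. For all $g\in G$ and small $S\subseteq\mathbb F_p$, set $F_g(S)=1$ if $A(g,h,h(S))=0$ for fewer than $\tau$ maps $h\in H$, and set $F_g(S)=0$ otherwise. Let $R_g$ be the union of the minimal sets $S$ with $F_g(S)=1$.
> 3. Let $V$ be the set of $i\in[n]$ such that $g(i)\in R_g$ for more than half of the $g\in G$.
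> 4. Accept a small $T\subseteq V$ if $F_g(g(T))=1$ for more than half of the $g\in G$. Output the minimal accepted sets.

**Figure 1** Learning an $s$-term $r$-MDNF by hashing twice.

The algorithm asks $|G||H|N$ queries. In the next two lemmas, the target $f$ is an $s$-term $r$-MDNF on $[n]$, and at most an $\alpha$-fraction of the answers is wrong.

▶ **Lemma 5.** *For at least $4/5$ of the maps $g\in G$, the table $F_g$ agrees with $f_g$ on all small sets, and consequently $R_g=Rel(f_g)$.*

**Proof.** There are at most $\alpha|G||H|N=\tau|G|/5$ wrong answers. So for at least $4/5$ of the maps $g$, fewer than $\tau$ of the answers $A(g,\cdot,\cdot)$ are wrong. Fix such a $g$ and a small $S\subseteq\mathbb F_p$.

The correct value of $A(g,h,h(S))$ is $(f_g)_h(h(S))$. Apply Lemma 2(a) to $f_g$ and $H$. If $f_g(S)=1$, the correct value is 1 for every $h$, so fewer than $\tau$ zeros are reported. If $f_g(S)=0$, the correct value is 0 for at least $(1-rs/q)|H|=2\tau$ maps $h$, so more than $\tau$ zeros are reported. In both cases $F_g(S)=f_g(S)$. ◀

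▶ **Lemma 6.** *We have $V=Rel(f)$, and the algorithm outputs exactly the terms of $f$.*

**Proof.** Consider one vote, either on whether $i\in Rel(f)$ in Step 3 or on whether $f(T)=1$ in Step 4. If every $g$ voted using the true projection $f_g$, then by Lemma 2 the fraction voting wrongly would be at most $rs\cdot3/p\le1/4$. By Lemma 5, the actual fraction is at most $1/4+1/5<1/2$.

Thus every vote has the correct outcome. So $V=Rel(f)$, and the accepted sets are the small $T\subseteq Rel(f)$ with $f(T)=1$. The minimal ones are the terms of $f$. ◀

The main result now follows by estimating the parameters.

▶ **Theorem 7.** *Let $1\le r<s$ and $r+s\le n$. The class of $s$-term $r$-MDNF on $n$ variables has a deterministic, non-adaptive, proper, $\alpha$-error tolerant learning algorithm with*

$$\alpha\ge\frac1{55}\cdot\frac{DNS(1,r)\,DNS(s-1,r)}{r^r}.$$

*It runs in time $(n\log n)\cdot poly(s^r)$ and asks $O(r^3(es)^{r+3}\log n)$ queries, which is in particular $O(r^{11}(4s)^{r+7}\log n)$.*

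**Proof.** The algorithm of Figure 1 is deterministic and non-adaptive, and it is correct by Lemma 6.

*Error fraction.* Since $q\ge2r$, the numbers $q^j/j!$ at least double at each step from $j=0$ to $j=r$. Using $(1+1/r)^r\le e$, we get

$$N\le\frac{2q^r}{r!}\le 2e\,\frac{r^rs^r}{r!}.\tag{1}$$

Moreover, $s^r/r!\le\binom{s+r-1}{r}=1/DNS(s-1,r)$ and $r+1=1/DNS(1,r)$. The bound on $\alpha$ follows, because $20e<55$.

*Queries.* By (1) and $r^r/r!\le e^r$, we have $N\le2e(es)^r$. Since $p\le24n^2$, we have $|G|=O(p\log n)$. Also $|H|<p^2$. Hence

$$|G||H|N=O\big((rs)^3(es)^r\log n\big).$$

*Time.* Constructing $G$ takes time $O(p^3n\log n)$, and writing down one query takes time $O(rn)$. Step 3 takes time $O(n|G|)$. Each of $\mathbb Z_q$, $\mathbb F_p$ and $V$ has at most $p$ elements, and so at most $(p+1)^r\le(25s^2)^r\le s^{7r}$ small subsets. Steps 2 and 4 therefore take time $|G|\cdot poly(s^r)$ by direct enumeration. The total is $(n\log n)\cdot poly(s^r)$. ◀
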